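# Can Edge Deletion Replace Trichotomy? A Short Proof for Query Containment with Nulls and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment of conjunctive queries with rational order comparisons, over databases with SQL nulls, can be tested on a finite family of canonical databases. Sternbach and Cohen showed that $3^k(2\Delta+2)^w$ databases suffice, where $k$, $\Delta$ and $w$ are local parameters of the two queries. Their proof splits each order conflict three ways, completes the resulting query one comparison at a time, and adapts the completion to every pattern of nulls.

We give a short, self-contained proof that does not rewrite queries. Each case of our test deletes some edges of a fixed graph, and one topological sort supplies its values for all null patterns at once. With the same canonical values and separators, we obtain their theorem with $2^k$ in place of $3^k$.

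## 1 Introduction

A query $q$ is *contained* in a query $q'$ if, on every database, each answer to $q$ is an answer to $q'$. For plain conjunctive queries one database settles the question, namely the body of $q$ with its variables read as constants [2]. With null values or order comparisons, the problem becomes $\Pi_2^p$-complete, and the classical tests use exponentially many databases [4, 5, 8].

Sternbach and Cohen [6] bounded the number of test databases when both features are present. Their main result, the *combined multiplicity theorem* [6, Theorem 5.2], gives a family of size at most $3^k(2\Delta+2)^w$. Here $\Delta$ bounds the number of variables of $q'$ that match one variable of $q$, $w$ is a separator width, and $k$ counts the edges of an order graph that record cyclic conflicts between the queries.

Their proof has several layers. It establishes containment criteria for growing classes of queries, and then splits each conflict into the cases $<$, $=$ and $>$. In each case it merges variables and adds comparisons until the order is total, showing that every addition preserves containment. This completion depends on which variables are null, so the final decomposition must also repair combinations of choices that cannot be realized.

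**Contributions.** We prove the theorem directly, and lower $3^k$ to $2^k$ (Theorem 5.1). Two changes remove the layers above.

1. *We delete edges instead of adding comparisons.* Given a valuation of $q$, delete the conflict edges that it violates. The valuation satisfies every cycle that remains. One topological sort of the strongly connected components therefore yields a test assignment, and its equalities already hold in the valuation.
2. *We fill in nulls before choosing the case.* Temporarily replacing nulls by distinct rationals lets a single sort serve every null pattern. Each case is then a Cartesian product of choices, and its decomposition needs no repair.

The argument consists of three lemmas (Section 4) and a count of canonical values (Section 3). It assumes no result of [6] and no earlier containment criterion. It also yields the complexity and feedback bounds that [6] derives from the theorem. The definitions and several ingredients come from [6], as detailed in Section 6. Full proofs of the lemmas appear in Appendix B.

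## 2 Formal Framework

**Databases and Queries.** We work in the setting of [6]. A *database* is a finite set of facts $R(\bar a)$ with entries in $\mathbb Q\cup\{\bot\}$. A *query* has a tuple of variables as its head, and a body of relational atoms and comparisons. The arguments of relational atoms are variables, and every variable occurs in a relational atom. A *comparison* has the form $s\lessdot t$, where $\lessdot$ is $<$ or $\le$ and each side is a variable or a rational constant.

We fix queries $q(\bar x)$ and $q'(\bar y)$ with disjoint variables and heads of equal length. We assume that the comparisons of $q$ are satisfiable, since otherwise containment is trivial. The query $q$ *entails* a comparison that follows over $\mathbb Q$ from its own comparisons. It *decides* a comparison if it entails it or its negation.

**Variable Classification.** The set $\mathsf{pos}(v)$ consists of the pairs $(R,j)$ such that $v$ is the $j$-th argument of an $R$-atom. The *effective domain* $\mathsf{eDom}(v)$ is the interval of rationals allowed by the comparisons between $v$ and constants.

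A variable is *nullable* if it occurs exactly once in the relational atoms and in no comparison. Thus a nullable variable has a single position. All other variables are *non-nullable*.

**Query Evaluation.** A *satisfying valuation* of a query over a database $D$ maps the relational atoms into $D$, gives rational values to the non-nullable variables, and satisfies the comparisons. Valuations fix constants. The answers over $D$ are the images of the head under satisfying valuations. We write $q\subseteq_\bot q'$ if $q(D)\subseteq q'(D)$ for every $D$.

**Solutions and Certificates.** A *solution* is a map $\nu\colon\mathsf{vars}(q)\to\mathbb Q\cup\{\bot\}$ that satisfies the comparisons of $q$ and nulls only nullable variables. Let $\nu(D_q)$ be the image under $\nu$ of the relational atoms of $q$. A *certificate* for $\nu$ is a satisfying valuation $h$ of $q'$ over $\nu(D_q)$ with $h(\bar y)=\nu(\bar x)$. A solution *passes* if it has a certificate.

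A solution $\nu$ is a satisfying valuation of $q$ over exactly the databases that include $\nu(D_q)$. Hence

$$q\subseteq_\bot q'\iff\text{every solution passes.}\tag{1}$$

Let $h$ be a certificate for a solution $\theta$. For each relational atom $R(\bar u)$ of $q'$, fix an atom $R(\bar z)$ of $q$ with $h(\bar u)=\theta(\bar z)$, and call $z_j$ a *source* of $u_j$. Every source $z$ of a variable $y$ has $\theta(z)=h(y)$ and shares a position with $y$. Together, the sources of $y$ occupy all positions of $y$.

The value $\theta(z)$ is *private* if $\theta$ gives it to no other variable. If $h(y)$ is that value, then $z$ is the only source of $y$. Therefore

$$h(y)=\theta(z)\text{ and }\theta(z)\text{ is private}\ \Longrightarrow\ \mathsf{pos}(y)\subseteq\mathsf{pos}(z).\tag{2}$$

## 3 Canonical Values and Local Parameters

This section collects the notions from [6] that are needed to state the theorem.

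**Nulls.** A nullable variable $x$ of $q$ is *covered* if $\mathsf{pos}(x)=\mathsf{pos}(y)$ for some head variable $y$ of $q'$. The variables of $q$ fall into three sets.

- $V_t$ (*toggled*) holds the covered variables $x$ with $\mathsf{pos}(x)=\mathsf{pos}(y)$ for some non-nullable variable $y$ of $q'$.
- $V_n$ (*nulled*) holds the nullable variables that are neither covered nor in the head of $q$.
- $V_f$ (*frozen*) holds the rest, including all non-nullable variables.

**Matching.** Let $x\in\mathsf{vars}(q)$ and $y\in\mathsf{vars}(q')$ have intersecting effective domains. Then $y$ *partially matches* $x$ if they share a position, and $y$ *matches* $x$ if $\mathsf{pos}(y)\subseteq\mathsf{pos}(x)$. Let $\mathsf{match}(x)$ be the set of variables that match $x$, and put $\Delta=\max_x|\mathsf{match}(x)|$.

A comparison of $q'$ *induces* every comparison obtained by replacing each variable side with a variable that it partially matches. The *comparison graph* $\mathcal{CG}$ on $\mathsf{vars}(q)$ joins distinct $x,x'$ if $x\lessdot x'$ is an atom of $q$, or is induced and consistent with the variable–variable comparisons of $q$. A variable is *isolated* if it has no neighbor in $\mathcal{CG}$, and *linked* otherwise.

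**Canonical Values.** Each variable $x$ of $q$ has a set $c(x)$ of canonical values. Some are constants of the queries. The others are *fresh*: they are chosen to differ from all those constants and from one another.

For isolated $x$ and $T\subseteq\mathsf{match}(x)$, let

$$E_x(T)=\mathsf{eDom}(x)\setminus\bigcup_{y\in T}\mathsf{eDom}(y).$$

The set $c(x)$ contains every point of every finite $E_x(T)$. These points are interval endpoints, and so are constants. It also contains one fresh point of $E_x(T)$ for each $T$ that is maximal subject to $E_x(T)$ being infinite.

Now let $C$ be a nontrivial component of $\mathcal{CG}$. Let $K(C)$ be the set of constants that are compared in $q$ with a variable of $C$, or in $q'$ with a variable that partially matches a variable of $C$. Removing $K(C)$ from $\mathbb Q$ leaves open intervals. A variable $x\in C$ is *active* on such an interval $I$ if $I\subseteq\mathsf{eDom}(x)$. In $I$ we fix fresh *representatives* $\alpha_1<\alpha_2<\cdots$, as many as there are active variables.

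For $x\in C$, the set $c(x)$ contains $K(C)\cap\mathsf{eDom}(x)$. For each $I$ on which $x$ is active, it also contains $\alpha_1,\dots,\alpha_{r+1}$, where $r$ counts the variables $x'$ active on $I$ for which $q$ does not entail $x\le x'$.

Let $c^+(x)$ be $c(x)$, $c(x)\cup\{\bot\}$ or $\{\bot\}$, for $x$ in $V_f$, $V_t$ or $V_n$ respectively. A *combined assignment* is a solution $\theta$ with $\theta(x)\in c^+(x)$ for all $x$, and $\theta(D_q)$ is its *canonical database*. The *value count* $\mathsf{val}(x)$ is $|c^+(x)|$ for isolated $x$. For linked $x$, it is $2$ if $x\in V_t$ and $1$ otherwise.

**The Opposite Graph.** For each nontrivial component $C$, the directed graph $\mathcal{OG}_C$ has the vertex set $(C\setminus V_n)\cup K(C)$. We identify a comparison $u\lessdot v$ with an edge from $u$ to $v$ labeled $\lessdot$. There are two kinds of edges.

- The *forced edges* are the comparisons of $q$ that involve $C$, and the strict comparisons between consecutive constants of $K(C)$.
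- The *reverse edges* are the negations of the induced comparisons between vertices that $q$ does not decide. The negation of $u<v$ is $v\le u$, and that of $u\le v$ is $v<u$.

Let $\mathcal{OG}$ be the disjoint union of these graphs, each with its own copy of its constants. Let $E_{\rm cycle}$ be the set of reverse edges that lie on a directed cycle, and put $k=|E_{\rm cycle}|$.

**Separators.** The *cohort* of a value $a$ is $\{x: a\in c^+(x)\}$. For $y\in\mathsf{vars}(q')$, consider the values $a\in\mathsf{eDom}(y)\cup\{\bot\}$ whose cohort collectively occupies all positions of $y$. The union $M(y)$ of these cohorts is the set of variables that $y$ *covering-matches*. For a relational atom or comparison $A$ of $q'$, let $M(A)$ be the union of $M(y)$ over the variables $y$ of $A$.

The graph $\mathcal{RG}^+$ on $\mathsf{vars}(q)$ has a clique on each set $M(A)$, on each component of $\mathcal{CG}$, and on the variables of each relational atom of $q$. A set $S\subseteq\mathsf{vars}(q)$ is a *legal separator* if $|M(y)\cap S|\le1$ for every $y$. Let $C_1,\dots,C_m$ be the components of $\mathcal{RG}^+-S$, with a single empty $C_1$ if no vertex remains. Put

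$$N_S=\prod_{v\in S}\mathsf{val}(v)\cdot\max_i\prod_{u\in C_i}\mathsf{val}(u).$$

The *width* $w$ is the minimum of $|S|+\max_i|C_i|$ over the legal separators.

**Lemma 3.1.** *Every variable $x$ of $q$ has $\mathsf{val}(x)\le2\Delta+2$. The canonical values, the sets $M(y)$ and the three graphs can be computed in polynomial time.*

**Example 3.2 (Running example).** Let $\mathrm{Swap}$ record amounts paid and received, and let $\mathrm{Fee}$ record fees, which may be unknown. Extending a pair of queries from [6, Section 4.4], consider

$$
\begin{aligned}
q(z)&\leftarrow \mathrm{Swap}(x,x'),\ \mathrm{Swap}(x',x),\ \mathrm{Fee}(f),\ \mathrm{Fee}(z),\ f\le x,\ f\le x',\\
q'(t)&\leftarrow \mathrm{Swap}(u,v),\ \mathrm{Fee}(s),\ \mathrm{Fee}(t),\ u<v,\ s\le v.
\end{aligned}
$$

Here $V_t=\{z\}$ and $V_n=\emptyset$, and all four variables of $q$ lie in one component of $\mathcal{CG}$. The reverse edges are $x\le x'$, $x'\le x$, $x<z$ and $x'<z$. Only the first two lie on a cycle, so $k=2$. For the empty separator, $N_\emptyset=2$.

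## 4 Splitting by Edge Deletion

### 4.1 One Assignment per Case

A *case* is a set $U\subseteq E_{\rm cycle}$ such that no directed cycle of $\mathcal{OG}-U$ contains a strict edge. There are at most $2^k$ cases. The *classes* of a case $U$ are the strongly connected components of $\mathcal{OG}-U$.

**Lemma 4.1 (Sorting).** *For each case $U$, one can compute in polynomial time an assignment $g_U$ of canonical values to the linked variables outside $V_n$ that satisfies every edge of $\mathcal{OG}-U$. Two vertices of one graph $\mathcal{OG}_C$ have the same value under $g_U$ only if they are in the same class.*

The proof lists the classes in topological order and hands out the representatives from left to right.

The *box* $B_U$ is the set of maps obtained by choosing, independently for each variable $x$ of $q$, a value in $c^+(x)$. For linked $x$, the only rational value allowed is $g_U(x)$. Thus $B_U$ is a Cartesian product with $\mathsf{val}(x)$ choices for $x$.

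Every member of $B_U$ is a combined assignment. Indeed, non-nullable variables are frozen, linked variables satisfy the forced edges, and frozen isolated variables lie in their effective domains.

**Example 4.2 (Running example, cont.).** All four subsets of $E_{\rm cycle}$ are cases. Take $1,2,3,4$ as the representatives. For $U=\emptyset$, the classes are $\{f\},\{x,x'\},\{z\}$, so $g_U$ maps $(f,x,x',z)$ to $(1,2,2,3)$. The other cases give $(1,2,3,4)$ or $(1,3,2,4)$. Each box has two members, one of which nulls $z$. Only the members of $B_\emptyset$ fail, and they show that $q\not\subseteq_\bot q'$.

### 4.2 Transferring Certificates

**Lemma 4.3 (Transfer).** *For every solution $\nu$ there are a case $U$ and a member $\theta$ of $B_U$ such that $\nu$ passes if $\theta$ passes. If every directed cycle of $\mathcal{OG}$ contains a strict edge, then $U$ can be chosen minimal subject to $\mathcal{OG}-U$ being acyclic.*

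We fill in the nulls of $\nu$ and let $U$ consist of the edges of $E_{\rm cycle}$ that are then violated. A certificate for $\theta$ becomes a certificate for $\nu$ when each variable of $q'$ takes the $\nu$-value of its source. Joins survive because $\theta$ creates no new equality between rational values. A comparison on linked variables survives because, if $\nu$ violated it, its reverse edge would not have been deleted, and $\theta$ would violate it too.

### 4.3 Testing a Box by Components

**Lemma 4.4 (Stitching).** *Let $S$ be a legal separator and $U$ a case. There is a set $\Psi_U\subseteq B_U$ of size at most $N_S$, computable in time $N_S$ times a polynomial, such that if all members of $\Psi_U$ pass, then all members of $B_U$ pass.*

Because $B_U$ is a product, we can run through the choices on all the components $C_i$ in parallel. Each atom of $q'$ involves only $S$ and one component, so certificates for the separate components fit together.

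## 5 Combining the Cases

**Theorem 5.1 (Combined multiplicity).** *Let $q,q'$ be conjunctive queries with comparisons, as in Section 2. Let $S$ be a legal separator of $\mathcal{RG}^+$, and let $C_1,\dots,C_m$ be the components of $\mathcal{RG}^+-S$. One can compute, in time $2^kN_S$ times a polynomial, a family of at most*

$$2^{k}\cdot\prod_{v\in S}\mathsf{val}(v)\cdot\max_i\prod_{u\in C_i}\mathsf{val}(u)\ \le\ 2^{k}\,(2\Delta+2)^{|S|+\max_i|C_i|}$$

*canonical databases such that $q\subseteq_\bot q'$ if and only if $q(D)\subseteq q'(D)$ for every $D$ in the family. In particular, $2^k(2\Delta+2)^w$ databases suffice.*

*Proof.* Take the databases $\psi(D_q)$ for all cases $U$ and all $\psi\in\Psi_U$. The size and time bounds follow from Lemmas 3.1, 4.1 and 4.4. Containment clearly implies containment on the family.

Conversely, assume containment on the family. Each $\psi\in\Psi_U$ passes, because $\psi(\bar x)\in q(\psi(D_q))$. By Lemma 4.4, every member of every box passes. By Lemma 4.3, every solution passes, and (1) gives $q\subseteq_\bot q'$. ∎

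The size of the family is thus fixed-parameter tractable in $(\Delta,w,k)$. If every comparison is between a variable and a constant, then $k=0$. Without comparisons, the empty separator gives at most $2^{|V_t|}$ databases. For the running example the bound is $8$, where [6] gives $18$.

Let $\ell_C$ be the number of inclusion-minimal sets of reverse edges whose deletion makes $\mathcal{OG}_C$ acyclic.

**Corollary 5.2.** *If $\Delta$, $w$ and $k$ are bounded by constants, containment is in NP. It is in P if, in addition, membership in $q'(D)$ can be tested in time polynomial in $q'$ and $D$. Independently of these bounds, if every directed cycle of $\mathcal{OG}$ contains a strict edge, the factor $2^k$ in the size of the family can be replaced by $\prod_C\ell_C$.*

*Proof.* For constant parameters, we find a legal separator attaining $w$ by trying all sets of at most $w$ variables. The theorem then produces, in polynomial time, constantly many assignments $\psi$. Containment holds exactly when each has a certificate, which can be guessed or found by evaluating $q'$.

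For the last claim, Lemma 4.3 allows us to keep only the minimal sets $U$ that make $\mathcal{OG}-U$ acyclic. Such a set consists of one minimal set for each graph $\mathcal{OG}_C$. ∎

## 6 Related Work

*Testing containment on canonical databases* goes back to Chandra and Merlin [2]. Klug [5] handled comparisons by considering every ordering of the variables and constants, and van der Meyden [8] proved $\Pi_2^p$-hardness. Farré et al. [4] handled nulls by considering every way to null the non-join variables. Afrati and Damigos [1] study containment with semi-interval comparisons through containment mappings. Cohen [3] bounds the size of counterexamples to equivalence under mixed set and bag semantics.

*The combined multiplicity theorem* is due to Sternbach and Cohen [6], whose proof is the only earlier one that we know. We take from them the notions of Section 3, the counting of cells in Lemma 3.1, and the pulling back of a certificate through shared and private values. Lemma 4.4 is a condensed form of their stitching argument.

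The set of violated cycle edges also appears in [6], in the proof of a feedback bound that excludes cycles with no strict edge. There a topological order serves to transport a counterexample, while the test assignments come from query completion. What we add is that the sorted assignment is itself a sufficient test, even with such cycles, and that it can be fixed independently of the null pattern. This removes their addable-comparison theorem, their path, pinning and completion lemmas, and the intermediate containment criteria.

*Solving order constraints* by contracting strongly connected components and sorting topologically is a standard technique; see, for example, van Beek [7].

## 7 Conclusion

The combined multiplicity theorem follows from one topological sort per case, one transfer of certificates, and one stitching step. Recording only whether each conflict edge is violated also reduces the number of cases from $3^k$ to $2^k$.

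We have not revisited the results of [6] on the hardness of choosing a separator or on enumeration with polynomial delay. We do not know whether the base $2$ can be lowered for efficiently constructible families.

## A Use of Artificial Intelligence

This paper was written by an AI system. Its proofs have not been machine-checked.

## B Full Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 3.1.** Linked variables have value count at most $2$, so let $x$ be isolated. The effective domains of the variables in $\mathsf{match}(x)$ cut $\mathsf{eDom}(x)$ into at most $2\Delta+1$ intervals, which we call *cells*. Every $E_x(T)$ is a union of cells.

Suppose that a cell contains two canonical values of $x$. Then it is infinite and meets no finite $E_x(T)$. So both values are fresh, chosen for distinct maximal sets $T$ and $T'$. The cell lies in $E_x(T\cup T')$, contradicting maximality. Hence $|c(x)|\le2\Delta+1$ and $\mathsf{val}(x)\le2\Delta+2$.

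To compute $c(x)$, define for $a\in\mathsf{eDom}(x)$ the set

$$T_x(a)=\{y\in\mathsf{match}(x):a\notin\mathsf{eDom}(y)\}.$$

It depends only on the cell of $a$, and $a\in E_x(T)$ exactly when $T\subseteq T_x(a)$. Thus $a$ lies in some finite $E_x(T)$ exactly when $E_x(T_x(a))$ is finite. The maximal sets $T$ with $E_x(T)$ infinite are the maximal ones among the sets $T_x(a)$ of the infinite cells.

The remaining definitions require only interval operations, graph reachability, and satisfiability tests for systems of linear inequalities over $\mathbb Q$. All of these take polynomial time. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 4.1.** We treat each graph $\mathcal{OG}_C$ separately, and list its classes in topological order. Since $U$ is a case, no edge inside a class is strict. The strict edges between consecutive constants therefore put distinct constants in distinct classes, in increasing order.

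Give each class that contains a constant the value of that constant. These classes divide the rest of the list into runs, one for each open interval $I$ of $\mathbb Q\setminus K(C)$. Give the classes of each run any strictly increasing values in its interval. The values now increase strictly along the whole list. So every edge is satisfied, and distinct classes have distinct values.

It remains to choose the values canonically. The assignment satisfies the forced edges. It therefore extends to a solution, since no comparison of $q$ connects $C$ to another variable. In particular, each variable lies in its effective domain, so a variable in the class of a constant has a canonical value.

A variable in the run of $I$ is active on $I$, because the finite endpoints of its effective domain lie in $K(C)$. Let $x$ be in the $j$-th class of that run. Each of the $j-1$ earlier classes contains an active variable $x'$ with a smaller value, and so $q$ does not entail $x\le x'$. Hence $\alpha_j\in c(x)$. We obtain $g_U$ by giving the $j$-th class of each run the representative $\alpha_j$ of its interval. ∎

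**Proof of Lemma 4.3.**

*The case.* Obtain a solution $\bar\nu$ from $\nu$ by replacing each null with a rational that no other variable takes. Let $U$ be the set of edges of $E_{\rm cycle}$ that $\bar\nu$ violates.

An edge on a directed cycle of $\mathcal{OG}-U$ is either forced or in $E_{\rm cycle}\setminus U$, so $\bar\nu$ satisfies it. Hence $\bar\nu$ is constant along every such cycle, and no such cycle has a strict edge. Thus $U$ is a case, and

$$\bar\nu\text{ violates every edge of }U\text{ and is constant on every class of }U.\tag{3}$$

If every cycle of $\mathcal{OG}$ has a strict edge, then $\mathcal{OG}-U$ is acyclic. We may then shrink $U$ to a minimal set with this property. The classes remain singletons, so (3) still holds.

*The assignment.* Let $\theta(x)=\bot$ if $x\in V_n$, or if $x\in V_t$ and $\nu(x)=\bot$. Define $\theta$ on each remaining variable $x$ as follows.

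- If $x$ is linked, let $\theta(x)=g_U(x)$.
- If $x$ is isolated, let $T_x=\{y\in\mathsf{match}(x):\bar\nu(x)\notin\mathsf{eDom}(y)\}$, so that $\bar\nu(x)\in E_x(T_x)$. If $E_x(T_x)$ is finite, let $\theta(x)=\bar\nu(x)$. Otherwise, let $\theta(x)$ be the fresh value chosen for some maximal $T\supseteq T_x$ with $E_x(T)$ infinite. This value is private and lies in $E_x(T_x)$.

Then $\theta\in B_U$. We claim that, for distinct variables $x$ and $x'$,

$$\theta(x)=\theta(x')\ne\bot\ \Longrightarrow\ \nu(x)=\nu(x')\ne\bot.\tag{4}$$

Let $a$ be the common value. If $a$ is fresh, it is a representative, and $x,x'$ lie in one class by Lemma 4.1. If $a$ is a constant, each of the two variables is either isolated with $\bar\nu$-value $a$, or linked and in the class of $a$. In both situations (3) gives $\bar\nu(x)=\bar\nu(x')$. The values that replaced nulls are not shared, so (4) follows.

*Relational atoms.* Let $h$ be a certificate for $\theta$. Define $h'(y)=\nu(z)$, where $z$ is a source of $y$. A variable $y$ with two sources is non-nullable, so $h(y)\ne\bot$, and (4) shows that $h'$ is well defined. By the definition of sources, $h'$ maps the relational atoms of $q'$ into $\nu(D_q)$. We check the remaining conditions for $h'$ to be a certificate for $\nu$.

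*Head.* Let $z$ be a source of the head variable $y_j$, so that $\theta(z)=\theta(x_j)$. If this value is rational, then $\nu(z)=\nu(x_j)$ by (4). Otherwise $y_j$ and $z$ are nullable and have the same single position, so $z$ is covered. Then neither $z$ nor $x_j$ is in $V_n$, and $\theta$ nulls them only because $\nu$ does. Either way, $h'(y_j)=\nu(x_j)$.

*Non-nullable variables.* Suppose that a non-nullable variable $y$ has a source $z$ with $\nu(z)=\bot$. Then $z$ is nullable. Since $\theta(z)=h(y)\ne\bot$, we have $z\notin V_n\cup V_t$. By (4), the value $\theta(z)$ is private, so (2) gives $\mathsf{pos}(y)=\mathsf{pos}(z)$.

As $z\notin V_n$, it is covered or is a head variable $x_j$. In the second situation $h(y_j)=\theta(z)$, so (2) shows that $z$ is covered as well. But then $y$ places $z$ in $V_t$, a contradiction.

*Comparisons.* Suppose that $h'$ violates a comparison of $q'$. Replace its variables by sources, and call the result $\gamma$. The previous step shows that $\nu$ and $\bar\nu$ agree on these sources. So $\bar\nu$ violates $\gamma$, whereas $\theta$ satisfies it, and thus $q$ does not decide $\gamma$. Moreover, $\gamma$ is an induced comparison: for a compared variable $y$ with source $z$, the value $h(y)=\theta(z)$ lies in both effective domains.

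First suppose that $\gamma$ involves a linked variable. This is always so if both its sides are variables, since they are then distinct and adjacent in $\mathcal{CG}$. The variables of $\gamma$ are non-null under $\theta$, so both sides are vertices of one graph $\mathcal{OG}_C$, and the negation of $\gamma$ is a reverse edge. As $\bar\nu$ satisfies this edge, it is not in $U$, by (3). Hence $g_U$ satisfies it. Since $\theta$ agrees with $g_U$ on its endpoints, $\theta$ violates $\gamma$, a contradiction.

Otherwise the comparison is between a constant and a variable $y$ whose source $z$ is isolated. Then $\theta(z)\in\mathsf{eDom}(y)$ and $\bar\nu(z)\notin\mathsf{eDom}(y)$. So $\theta(z)\ne\bar\nu(z)$, and $\theta(z)$ is a private value in $E_z(T_z)$. By (2), $y$ matches $z$, and therefore $y\in T_z$. Then $E_z(T_z)$ is disjoint from $\mathsf{eDom}(y)$, again a contradiction. ∎

**Proof of Lemma 4.4.**

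*The family.* Let $n=\max_i\prod_{u\in C_i}\mathsf{val}(u)$. For each $i$, list the restrictions of $B_U$ to $C_i$ in a sequence of length $n$, repeating entries if necessary. For each restriction to $S$ and each $t\le n$, put into $\Psi_U$ the map that combines this restriction with the $t$-th entry of every sequence. Since $B_U$ is a product, these at most $N_S$ maps lie in $B_U$.

Assume that they all pass, and let $\theta\in B_U$. For each $i$, some $\psi_i\in\Psi_U$ agrees with $\theta$ on $S\cup C_i$. Let $h_i$ be a certificate for $\psi_i$. The sources of a variable $y$ under $h_i$ lie in the cohort of $h_i(y)$ and occupy all positions of $y$. Also, $h_i(y)\in\mathsf{eDom}(y)\cup\{\bot\}$. Hence

$$h_i(y)=\psi_i(x)\ \Longrightarrow\ x\in M(y).\tag{5}$$

*The certificate.* For every atom $A$ of $q'$, the set $M(A)$ is a clique of $\mathcal{RG}^+$, so it lies in some $S\cup C_i$. The same therefore holds for every $M(y)$. Define $h(y)=h_i(y)$ for any $i$ with $M(y)\subseteq S\cup C_i$.

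If two indices qualify, then $M(y)\subseteq S$. By legality and (5), $M(y)$ then consists of a single variable $s$, which is the source of $y$ under every $h_i$. So $h_i(y)=\psi_i(s)=\theta(s)$ for all $i$, and $h$ is well defined. It gives rational values to the non-nullable variables, as every $h_i$ does.

*Atoms and head.* Given an atom $A$ of $q'$, choose $i$ with $M(A)\subseteq S\cup C_i$. Then $h$ agrees with $h_i$ on the variables of $A$. If $A$ is a comparison, it therefore holds under $h$. If $A=R(\bar u)$, then $h(\bar u)=\psi_i(\bar z)$ for some atom $R(\bar z)$ of $q$. By (5), the variables of $\bar z$ lie in $S\cup C_i$, so $h(\bar u)=\theta(\bar z)$.

Finally, for a head variable $y_j$, choose $i$ with $M(y_j)\subseteq S\cup C_i$. Then $h(y_j)=h_i(y_j)=\psi_i(x_j)$. By (5), $x_j\in S\cup C_i$, so $h(y_j)=\theta(x_j)$. Thus $h$ is a certificate for $\theta$. ∎
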